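# Best Beam Identification at Almost the Cost of Two Beams: The Error Exponent of Unimodal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A millimeter wave transmitter must find the strongest of $K$ beams in $T$ time slots. When the mean signal strengths are unimodal and adjacent beams differ by at least $D$, the UB3 algorithm has an error exponent whose order does not depend on $K$. We ask whether the optimal exponent itself is independent of $K$, that is, whether it always equals the two-beam value $D^2/(8\sigma^2)$, where $\sigma$ is the noise level. We prove that it does for three beams and that it does not for any $K\ge4$. However, the loss is at most $0.5\%$ for every $K$. With three beams, the two-beam exponent can be reached only if $T$ is known in advance. We also give a simple algorithm that knows neither $D$ nor $\sigma$ and attains $97\%$ of the two-beam exponent, whereas UB3 attains at most $2/9$ of it.

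**Index Terms:** mmWave, unimodal bandits, fixed budget, error exponents

## I. Introduction

Millimeter wave (mmWave) links rely on narrow beams, and the transmitter has to select one before sending data. The selection takes place in an initial access phase of fixed length. Ghosh, Rahman, Hanawal and Zlatanov [1] model this phase as a fixed-budget bandit problem with unimodal means, in which adjacent means differ by at least $D$. Their algorithm UB3 errs with probability $O(\log K\cdot e^{-TD^2/18})$. They also give a lower bound whose exponent is free of $K$, but with a much larger constant.

These results suggest that additional beams might cost nothing at all. With two beams and Gaussian noise of variance $\sigma^2$, the best error probability is $e^{-(1+o(1))S}$, where
$$S=\frac{TD^2}{8\sigma^2}.$$
Is the same error probability attainable with $K$ beams? A policy that attains it must spend nearly all its slots on the decisive pair of beams, without being told which pair that is. We show that this is possible exactly when $K\le3$. Our contributions are the following.

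- We give a parameter-free algorithm, *Median of Pairs (MoP)*, with error probability at most $e^{-(0.97-o(1))S}$ (Theorem 1). For bounded rewards, a variant has a finite-time bound in which $K$ does not appear (Corollary 1).
- When $D$ is known, a second algorithm raises the constant to $0.995$ for every $K$, and to $1$ for $K=3$ (Theorem 2).
- We prove that the constant $1$ is unattainable for $K\ge4$. It is also unattainable for $K=3$ if the budget is not known in advance (Theorem 3).

### A. Related Work

The closest works are [1] and the journal paper [2], whose bounds leave the constant in the exponent open. The minimum-gap assumption comes from Yu and Mannor [3]. Unimodal bandits are studied for regret in [3], [4] and for fixed confidence in [5]. The reduction in [6] turns the latter results into fixed-budget guarantees, at the price of a factor logarithmic in the budget in the exponent. For monotone and concave thresholding problems, [7] obtains exponents free of $K$ up to universal constants.

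The two-arm exponent is classical; see [8]. For active testing of finitely many hypotheses, [9] bounds the optimal exponent by that of the hardest pair. Our question is whether this pairwise bound is attained on the unimodal class. A precedent for a negative answer is Berlekamp's work on feedback coding [10], where three messages can have a smaller exponent than two.

Several of our tools are borrowed. Querying a weighted median goes back at least to [11]. Viewing a fixed-budget problem as a game against a sequence of block averages follows [12]. Our sampling rules are approachability strategies in the sense of Blackwell [13], implemented by exponential weights [14]. Online learners were applied to fixed-confidence exploration in [15]. The new ingredients are the variance inequalities for unimodal sequences, the scoring rule of MoP, the three-beam strategy, and the four-beam obstruction.

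## II. Problem Setup

### A. System Model

We use the bandit model of [1], writing $T$ and $D$ for its $T_1$ and $D_L$. The beams, or arms, are numbered $1,\dots,K$, with $K\ge2$. Each pull of arm $k$ returns an independent signal strength $X$ with mean $\mu_k$ and
$$\mathbb E\,e^{s(X-\mu_k)}\le e^{s^2\sigma^2/2}\qquad\text{for all }s\in\mathbb R.$$
This covers Gaussian noise of variance $\sigma^2$. It also covers rewards in $[0,1]$, with $\sigma=1/2$.

**Assumption 1.** There is an arm $k^*=k^*(\mu)$, called the peak, such that $\mu_{k+1}-\mu_k\ge D$ for $k<k^*$ and $\mu_k-\mu_{k+1}\ge D$ for $k^*\le k<K$.

Let $\mathcal U\subset\mathbb R^K$ be the set of mean vectors that satisfy Assumption 1 for a given $D>0$.

### B. Problem Formulation

A policy pulls at most $T$ arms adaptively, possibly using randomization, and outputs an arm $\hat k$. Define
$$e_K(T)=\inf_{\text{policies}}\ \sup_{\text{instances}}P(\hat k\ne k^*),\qquad \gamma_K(T)=\frac1S\log\frac1{e_K(T)} .$$
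The supremum is over all instances of the above model with means in $\mathcal U$. We say that a policy has *efficiency* $c$ if its error probability is at most $e^{-(c-o(1))S}$ on every instance. Limits are taken as $T\to\infty$ with $K,D,\sigma$ fixed, and logarithms are natural.

## III. Algorithms

### A. Median of Pairs

MoP keeps a score $Z_k$ for each arm. It makes the score of the peak drift upward, while keeping the sum of any two scores from growing linearly. At most one arm can therefore finish with a large score.

> **Algorithm MoP**
>
> **Input:** $K$ and $T$. Put $n=\lfloor T/8\rfloor$, $\eta=\frac25\sqrt{(\log K)/n}$, $\mathbf a=(\frac98,-\frac58)$, $\mathbf b=(-\frac34,-\frac14)$, and $Z_k=0$ for all $k$.
>
> Repeat the following block $n$ times. Here $\hat\mu_k$ denotes an empirical mean within the current block.
>
> 1. Compute the probability vector $\lambda_k\propto e^{\eta Z_k}\sum_{i\ne k}e^{\eta Z_i}$.
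> 2. Let $j$ be a median of $\lambda$. Put $p=\sum_{k<j}\lambda_k$, $r=\lambda_j$ and $q=\sum_{k>j}\lambda_k$. If $p<q$, reverse the order of the arms for this block, which exchanges $p$ and $q$.
> 3. If $p\ge5/12$, pull arms $j-1$ and $j$ four times each, and let $\mathbf u=\hat\mu_{j-1}-\hat\mu_j$. Set $\mathbf y_k=2(1-p)$ for $k<j$ and $\mathbf y_k=-2p$ for $k\ge j$.
> 4. If $p<5/12$, pull arms $j-1,j,j+1$ respectively $3,4,1$ times, and let $\mathbf u=(\hat\mu_{j-1}-\hat\mu_j,\ \hat\mu_{j+1}-\hat\mu_j)$. Set
> $$\mathbf e=\frac{(p-q)\mathbf a+r\mathbf b}{r+5.1(1-r)},\qquad \mathbf y_k=\begin{cases}\mathbf a-5.1\,\mathbf e,&k<j,\\ \mathbf b-\mathbf e,&k=j,\\ -\mathbf a-5.1\,\mathbf e,&k>j.\end{cases}$$
> 5. Add $\mathbf y_k\cdot\mathbf u$ to $Z_k$ for every $k$.
>
> **Output:** an arm with the largest score.

**Remark 1.** Draw a pair $\{i,k\}$ of distinct arms with probability proportional to $e^{\eta(Z_i+Z_k)}$, and then draw one of its members uniformly. The result has law $\lambda$. Hence $r\le1/2$ and $p+q\ge1/2$. It follows that $p\ge1/4$ after step 2, and that $q>1/12$ in step 4, so the arms to be pulled exist. Each block takes $O(K)$ operations.

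### B. Maximum Variance Sampling

Our second algorithm, *Maximum Variance Sampling (MVS)*, uses $D$ and a parameter $\varepsilon\in(0,1/K)$. Its purpose is to establish what is achievable, and it is not computationally efficient. Rescale the rewards so that $D=2$.

*Pilot phase.* Pull every arm $\lceil\varepsilon T\rceil$ times, and round the empirical means to integers. Let $B$ be the closed cube of side $R=2+2/\sqrt\varepsilon$ centered at the resulting vector. The sets
$$H_i=\{\mu\in\mathcal U\cap B:\ k^*(\mu)=i\}$$
are compact and convex.

*Rounds.* Let $N=\lfloor\sqrt T\rfloor$. Divide the remaining slots into $N+3$ rounds of the largest possible common length $n_0$. Round $t$ is spent on a single arm $k_t$. Let $x_t$ be its average reward in that round, clipped to the range of coordinate $k_t$ in $B$. Define
$$L_t(\mu)=\sum_{s\le t}(x_s-\mu_{k_s})^2,\qquad \ell_t(i)=\min_{\mu\in H_i}L_t(\mu),$$
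with $\min\emptyset=\infty$. At the end, MVS outputs an arm minimizing $\ell_t(i)$.

*Sampling rule.* The rule depends on a set $\Omega\subset B^4$ of quadruples of mean vectors. We identify a quadruple $\omega$ with the uniform distribution on its four entries, and write $L_t(\omega)$ for the average of $L_t$ over them. Partition $B^4$ into $N^{4K}$ cells of side $R/N$, and fix one representative of $\Omega$ in each cell that meets $\Omega$. In round $t$, mix the representatives with weights proportional to
$$\exp\Big(-R^{-2}\sqrt{32K(\log N)/N}\ L_{t-1}(\omega)\Big).$$
Choose $k_t$ to maximize $\operatorname{Var}(\mu_k)$ under this mixture, or arbitrarily if $\Omega$ is empty. We will use the error term
$$\rho=R^2\big(\sqrt{2KN\log N}+2\big)=o(N).$$

*The case $K\ne3$.* Let $\Omega$ consist of all $(\mu,\mu,\nu,\nu)$ with $\mu\in H_i$, $\nu\in H_{i'}$ and $i\neq i'$. Follow the sampling rule for $N$ rounds.

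*The case $K=3$.* For $i\in\{1,3\}$, call a pair $(\mu,\nu)\in H_2\times H_i$ *balanced* if $\mu_2-\nu_2\ge4-2\sqrt2$, and *skew* otherwise. Since $(\mu_2-\nu_2)+(\nu_i-\mu_i)\ge4$, every skew pair satisfies
$$\nu_i-\mu_i>2\sqrt2. \tag{1}$$
Let $\Omega$ consist of

- $(\mu,\mu,\nu,\nu)$, for every balanced pair and every pair in $H_1\times H_3$;
- $(\mu,\nu,\xi,\xi)$, for every skew pair in $H_2\times H_i$ and every $\xi\in H_{4-i}$.

Follow the sampling rule until the first time $\tau\ge0$ at which some arm $i$ has $\ell_\tau(i)\ge N-\rho$. Let $H'$ and $H''$ be the sets belonging to the other two arms. If either is empty, stop. Otherwise give $m_k$ further rounds to arm $k$, where the nonnegative integers $m_k$ sum to $N-\tau+3$ and maximize
$$\min_{\mu\in H',\,\nu\in H''}\Big\{L_\tau(\mu)+L_\tau(\nu)+\frac12\sum_km_k(\mu_k-\nu_k)^2\Big\}. \tag{2}$$

The idea is to let the evidence against a skew pair lag, but only when the evidence against the third arm is ahead. That arm is then rejected early, and by (1) the rounds saved are enough to separate the skew pair.

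## IV. Analysis

### A. Upper Bounds for MoP and MVS

**Theorem 1.** MoP has efficiency $0.97$ for every $K$. If the rewards lie in $[0,1]$ and $T$ is a multiple of $8$, then
$$P(\hat k\ne k^*)\le\exp\Big(-0.485\,TD^2+15D\sqrt{T\log K}\Big).$$

*Proof.* See Appendix A. ∎

A short elimination phase in the manner of [1], [3] removes the remaining dependence on $K$.

**Corollary 1.** For rewards in $[0,1]$, there is a policy with inputs $K$ and $T$ only such that, for all $K$, $T$ and $D$,
$$P(\hat k\ne k^*)\le\exp\big(-0.48\,TD^2+35D\sqrt T\big).$$

*Proof.* See Appendix B. ∎

**Theorem 2.** Let $c=1$ if $K\le3$, and let $c=0.995$ if $K\ge4$. Uniformly over all instances, MVS satisfies
$$P(\hat k\ne k^*)\le\exp\Big(-\big(c(1-\varepsilon)(1-K\varepsilon)-o(1)\big)S\Big).$$

*Proof.* See Appendix C. ∎

### B. Lower Bounds for Arbitrary Policies

**Theorem 3.** Let $T$ be even and let $c_0=1-2\times10^{-5}$. For every policy, even one that knows $D$ and $\sigma$, each of the following holds on some Gaussian instance with means in $\mathcal U$.

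(a) If $K\ge2$, then $P(\hat k\ne k^*)\ge\frac18e^{-S-4\sqrt S}$.

(b) If $K\ge4$, then $P(\hat k\ne k^*)\ge\frac18e^{-c_0S-4\sqrt S}$.

(c) Let $K=3$, and suppose that the policy also names an arm after $T/2$ slots. Then the inequality in (b) holds either for its final answer, or for its earlier answer with $S/2$ in place of $S$.

The instance is taken from a list of at most four that depends neither on $T$ nor on the policy.

*Proof.* See Appendix D. ∎

The obstruction in (b) arises when arms 1 and 2 look almost tied, with arm 2 slightly ahead. This is weak evidence in favor of the peaks 3 and 4 as well. If the policy examines those arms, it will lack samples should the tie return. If it does not, it will lack evidence should arms 3 and 4 turn out to be the close pair. The dilemma needs two disjoint pairs of arms.

Letting $\varepsilon\to0$ in Theorem 2, and noting that $e_K(T)$ is nonincreasing in $T$, we obtain the answer to our question.

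**Corollary 2.** For $K=2$ and $K=3$ we have $\gamma_K(T)\to1$. For every $K\ge4$,
$$0.995\le\liminf_{T\to\infty}\gamma_K(T)\le\limsup_{T\to\infty}\gamma_K(T)\le0.99998 .$$
For $K=3$, no policy whose sampling rule is independent of $T$ has efficiency $1$. All these statements remain true if only Gaussian instances are allowed.

## V. Numerical Comparison

The table lists proved constants. We have not run simulations.

| Policy | Beams | Uses $D$ | Efficiency |
|---|---|---|---|
| UB3, bound in [1] for rewards in $[0,1]$ | $K\ge3$ | no | $1/9$ |
| UB3, Gaussian noise | $K\ge3$ | no | at most $2/9$ |
| MoP | all $K$ | no | at least $0.97$ |
| MVS, as $\varepsilon\to0$ | all $K$ | yes | at least $0.995$ |
| MVS, as $\varepsilon\to0$ | $K\le3$ | yes | exactly $1$ |
| Any policy | $K\ge4$ | allowed | at most $0.99998$ |

For the second row, take all adjacent gaps equal to $D$. If the peak reaches the last phase of UB3, it is compared with a neighbor using $T/9$ fresh samples of each. It loses that comparison with probability $e^{-(1+o(1))TD^2/(36\sigma^2)}=e^{-(2/9+o(1))S}$.

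The comparison concerns exponents. Our lower-order terms are not optimized, and the bounds imply no advantage over UB3 at short budgets.

## VI. Conclusion and Future Work

At the level of error exponents, finding the best of three unimodal beams is exactly as hard as comparing two. A fourth beam makes the problem strictly harder, but all further beams together reduce the exponent by at most $0.5\%$ of its two-beam value. We have not determined the exact constant for $K\ge4$. We also do not know whether efficiency $1$ is attainable with three beams when $D$ is unknown.

## VII. Appendix

### A. Proof of Theorem 1

*Step 1: the coefficients.* Define $\|\mathbf y\|^2=\mathbf y^2$ in step 3 of MoP. In step 4, define
$$\|\mathbf y\|^2=\tfrac23y_1^2+\tfrac12(y_1+y_2)^2+2y_2^2\qquad\text{for }\mathbf y=(y_1,y_2).$$
In both cases, given the past, $\mathbf y\cdot\mathbf u$ is sub-Gaussian about its mean with variance factor $\sigma^2\|\mathbf y\|^2/2$. Write $|\cdot|_1$ and $|\cdot|_\infty$ for the usual norms. We claim that for every $k$,
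$$|\mathbf y_k|_1\le\tfrac52,\qquad 2|\mathbf y_k|_1-\|\mathbf y_k\|^2\ge0.97, \tag{3}$$
and that
$$\mathbb E[\mathbf y_{k^*}\cdot\mathbf u\mid\text{past}]\ge D|\mathbf y_{k^*}|_1. \tag{4}$$

In step 3 we have $|\mathbf y_k|=1\pm m$, where $m=1-2p\in[0,1/6]$. So $2|\mathbf y_k|-\mathbf y_k^2=1-m^2\ge35/36$, which gives (3). The mean of $\mathbf u$ is at least $D$ if $k^*<j$, and at most $-D$ otherwise. This gives (4).

In step 4, $(p,q)$ lies in the triangle with vertices $(\frac5{12},\frac1{12})$, $(\frac14,\frac14)$ and $(\frac5{12},\frac5{12})$. The vector $\mathbf e$ is an affine function of $(p,q)$ divided by a positive affine function. It therefore lies in the convex hull of its values at the vertices, which are
$$(0,-1/9.15),\qquad \mathbf b/6.1,\qquad \mathbf b/26.5 .$$
Since $\|\mathbf b\|=1$, it follows that
$$\|\mathbf e\|^2\le0.0299,\qquad -0.123\le e_1\le0,\qquad -0.11\le e_2\le0.$$
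Hence $\mathbf y_k$ has the signs $(+,-)$ for $k<j$, $(-,-)$ for $k=j$, and $(-,+)$ for $k>j$. These are the signs of the mean of $\mathbf u$ when $k^*=k$, so (4) holds.

The inner product of $\|\cdot\|$ satisfies $\langle\mathbf a,\mathbf y\rangle=y_1-y_2$ and $\langle\mathbf b,\mathbf y\rangle=-y_1-y_2$. Thus $|\mathbf y_k|_1=\langle\mathbf v,\mathbf y_k\rangle$, where $\mathbf v$ is $\mathbf a$, $\mathbf b$ or $-\mathbf a$ in the three cases. Consequently
$$2|\mathbf y_k|_1-\|\mathbf y_k\|^2=\|\mathbf v\|^2-\|\mathbf y_k-\mathbf v\|^2 .$$
For $k=j$ this is at least $1-0.0299$. For $k\ne j$ it is at least $\frac74-5.1^2\cdot0.0299$. Both numbers exceed $0.97$. Finally, $|\mathbf y_j|_1\le1$, and $|\mathbf y_k|_1\le\frac74+5.1|e_1-e_2|<\frac52$ for $k\neq j$. This proves (3).

*Step 2: the peak has a large score.* Let $\theta=2D/\sigma^2$. By (3) and (4),
$$\mathbb E\big[e^{-\theta\,\mathbf y_{k^*}\cdot\mathbf u}\mid\text{past}\big]\le\exp\Big(-\frac{D^2}{\sigma^2}\big(2|\mathbf y_{k^*}|_1-\|\mathbf y_{k^*}\|^2\big)\Big)\le e^{-0.97D^2/\sigma^2}.$$
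By Markov's inequality, the final score satisfies
$$P(Z_{k^*}\le z)\le\exp\Big(\frac{2Dz-0.97\,nD^2}{\sigma^2}\Big). \tag{5}$$

*Step 3: two scores cannot both be large.* Let $\Phi=\sum_{i<k}e^{\eta(Z_i+Z_k)}$, which is initially at most $K^2$. By construction, $\sum_k\lambda_k\mathbf y_k=0$ in every block. So for every value of $\mathbf u$, the increment of $Z_i+Z_k$ has mean zero when $\{i,k\}$ is drawn as in Remark 1. Its absolute value is at most $5|\mathbf u|_\infty$. By Hoeffding's lemma, the block increases $\log\Phi$ by at most $\frac{25}2\eta^2|\mathbf u|_\infty^2$.

If MoP errs, another arm has a score at least $Z_{k^*}$, so $2\eta Z_{k^*}\le\log\Phi$. An error therefore implies
$$Z_{k^*}\le\frac52\sqrt{n\log K}\,\Big(1+\frac1n\sum_{\text{blocks}}|\mathbf u|_\infty^2\Big). \tag{6}$$

For rewards in $[0,1]$, the right side is at most $5\sqrt{n\log K}$. Inserting this in (5), with $\sigma=1/2$ and $n=T/8$, gives the finite-time bound.

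For a general instance, the coordinates of $\mathbf u$ are conditionally sub-Gaussian with bounded means. So there is an $s>0$, depending only on the instance, with $\mathbb E[e^{s|\mathbf u|_\infty^2}\mid\text{past}]\le2$. For a large enough constant $A$,
$$P\Big(\sum_{\text{blocks}}|\mathbf u|_\infty^2>An\Big)\le2^ne^{-sAn}\le e^{-nD^2/\sigma^2}.$$
Outside this event the right side of (6) is $O(\sqrt n)$, and (5) gives efficiency $0.97$. ∎

### B. Proof of Corollary 1

Maintain an interval of arms, initially all of them. While its length $l$ exceeds $100$, take the $\lfloor l/3\rfloor$-th arm from each end, and pull each of the two $\lceil9T/(100l)\rceil$ times. Delete the one with the smaller empirical mean, together with all arms between it and its end of the interval. Then run MoP on the surviving arms, using the remaining budget rounded down to a multiple $T'$ of $8$. If the slots run out, output any arm.

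The claim is trivial if $TD^2<16$, so assume $TD^2\ge16$. The two compared arms are at distance at least $l/3$. If the peak is deleted, the loser's mean exceeds the winner's by at least $lD/3$. By Hoeffding's inequality, this has probability at most $e^{-TD^2l/100}$.

Each comparison deletes at least a quarter of the interval. Counted backward from $i=0$, the lengths are thus at least $100(4/3)^i$. The peak is therefore lost with probability at most
$$\sum_{i\ge0}e^{-TD^2(4/3)^i}\le4e^{-TD^2},$$
and the comparisons use at most $0.0072\,T+7\log K$ slots.

As the means lie in $[0,1]$, we have $D\le1$ and $K\le3/D$. Hence $D^2\log K\le\log3$, and $T'D^2\ge0.9928\,TD^2-15.7>0$. By Theorem 1, the total error probability is at most
$$4e^{-TD^2}+\exp\big(-0.48\,TD^2+7.7+32.2D\sqrt T\big).$$
Since $D\sqrt T\ge4$, this is at most the stated bound. ∎

### C. Proof of Theorem 2

Throughout, $D=2$, so $S=T/(2\sigma^2)$. We begin with two variance inequalities. For a random vector $\mu$, write $V=\max_k\operatorname{Var}(\mu_k)$.

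**Lemma 1.** Let $\mu$ be a finitely supported random element of $\mathcal U$ such that no arm is the peak with probability greater than $1/2$. Then $V\ge0.995$. If $K=2$, then $V\ge1$.

*Proof.* Let $j$ be a median of $k^*(\mu)$, and put $p=P(k^*<j)$ and $q=P(k^*>j)$. By reflection we may assume $p\ge q$. Put $m=1-2p$. Since $p+q\ge1/2$, we have $0\le m\le1/2$ and $q\ge m/2$. In particular, arm $j-1$ exists, and arm $j+1$ exists if $m>0$.

A random variable that is at most $-h$ with probability $p'$, and at least $h$ with probability $q'$, has variance at least $4h^2p'q'/(p'+q')$. Also, half the difference of two coordinates of $\mu$ has variance at most $V$. Applying these facts to $(\mu_j-\mu_{j-1})/2$ and to $(\mu_{j+1}-\mu_{j-1})/2$ gives
$$V\ge1-m^2,\qquad V\ge\frac{16pq}{p+q}\ge8m(1-m). \tag{7}$$
The first bound settles the case $m\le0.07$, and also the case $K=2$, where $m=0$. The second gives $V>1$ for $m\ge0.15$.

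For $0.07\le m\le0.15$, consider the mean-zero random variables
$$F=\frac{\mathbf 1\{k^*<j\}}p-\frac{\mathbf 1\{k^*\ge j\}}{1-p},\qquad G=\frac{\mathbf 1\{k^*>j\}}q-\frac{\mathbf 1\{k^*<j\}}p .$$
Assumption 1 gives $\mathbb E[F(\mu_{j-1}-\mu_j)]\ge4$ and $\mathbb E[G(\mu_{j+1}-\mu_j)]\ge4$. For $s\ge0$, the Cauchy–Schwarz inequality then yields
$$4(1+s)\le\sqrt V\,\big(\|F\|_2+\|F+sG\|_2+s\|G\|_2\big).$$
Direct computation gives
$$\|F\|_2^2=-\mathbb E[FG]=\frac4{1-m^2},\qquad \kappa^2:=\frac{\|G\|_2^2}{\|F\|_2^2}\le\frac{1+m}{2m}.$$
Therefore
$$V\ge(1-m^2)\left(\frac{2(1+s)}{1+\sqrt{1-2s+\kappa^2s^2}+\kappa s}\right)^2 .$$
If $0.07\le m\le0.09$, then $\kappa\le2.77$, and $s=0.03$ gives $V\ge0.9919\,(2.06/2.0562)^2>0.995$. If $0.09\le m\le0.15$, then $\kappa\le2.47$, and $s=0.1$ gives $V\ge0.9775\,(2.2/2.175)^2>0.995$. ∎

**Lemma 2.** For $K=3$, every finite mixture of members of $\Omega$ has $V\ge1$.

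*Proof.* Each member of $\Omega$ gives mass at most $1/2$ to each $H_i$. Let $p$ and $q$ be the masses of $H_1$ and $H_3$ in the mixture. By reflection assume $p\ge q$, and put $m=1-2p$. Arm $2$ is a median of the peak, so (7) applies, and we may assume $m\le0.15$.

Only two kinds of members give $H_1$ mass less than $1/2$:

- Members built from a balanced pair in $H_2\times H_3$ give it mass $0$. Let their total weight be $\alpha$.
- Members built from a skew pair in $H_2\times H_1$ give it mass $1/4$. Let their total weight be $2\beta$, so that the skew pairs themselves carry mass $\beta$.

Thus $m=\alpha+\beta$. Consider
$$W=\frac{\operatorname{Var}\mu_1+\operatorname{Var}\mu_2}2=\operatorname{Var}\frac{\mu_2-\mu_1}2+\operatorname{Var}\frac{\mu_1+\mu_2}2 .$$
Replace each balanced pair in $H_2\times H_3$ by its midpoint. This does not increase $\operatorname{Var}\mu_1$, and it lowers $\operatorname{Var}\mu_2$ by at least $\alpha(4-2\sqrt2)^2/4$. So it lowers $W$ by at least $(3-2\sqrt2)\alpha$.

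After the replacement, $(\mu_2-\mu_1)/2$ is still at most $-1$ with probability $p$ and at least $1$ otherwise. Its variance is thus at least $1-m^2$.

The skew pairs $(\mu,\nu)\in H_2\times H_1$ are unaffected by the replacement. By (1), each satisfies
$$\frac{\nu_1+\nu_2}2-\frac{\mu_1+\mu_2}2\ge\frac{2\sqrt2-(4-2\sqrt2)}2=2(\sqrt2-1).$$
The two members of such a pair have equal mass. Hence the variance of $(\mu_1+\mu_2)/2$ is at least $\beta(\sqrt2-1)^2=(3-2\sqrt2)\beta$.

Adding the three contributions, the original mixture satisfies
$$V\ge W\ge1-m^2+(3-2\sqrt2)\,m\ge1,$$
because $m\le0.15<3-2\sqrt2$. ∎

**Lemma 3.** While MVS follows its sampling rule and $t\le N$, we have $L_t(\omega)\ge ct-\rho$ for every $\omega\in\Omega$, whatever the observations.

*Proof.* We use the following bound [14, Theorem 2.2]. For $M$ experts with losses in $[0,1]$, exponential weights with rate $\eta_0$ has cumulative weighted loss after $t$ rounds at most that of any expert plus $(\log M)/\eta_0+t\eta_0/8$.

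Our experts are the representatives, so $M\le N^{4K}$. The loss of $\omega$ in round $t$ is $L_t(\omega)-L_{t-1}(\omega)\in[0,R^2]$. By Lemmas 1 and 2, the weighted loss in each round is
$$\mathbb E(x_t-\mu_{k_t})^2\ge\operatorname{Var}(\mu_{k_t})\ge c,$$
where the expectation is over the mixture. With $\eta_0=\sqrt{32K(\log N)/N}$, every representative therefore has $L_t(\omega)\ge ct-R^2\sqrt{2KN\log N}$. Moving within a cell changes each loss by at most $2R^2/N$, which proves the claim. ∎

**Lemma 4.** When MVS ends, every $\mu\in\mathcal U\cap B$ with $k^*(\mu)\ne\hat k$ has final loss $L(\mu)\ge cN-2\rho-R^2$.

*Proof.* It suffices to show that at most one arm has its final value $\ell(i)$ below this level. For $K\neq3$, Lemma 3 gives $L(\mu)+L(\nu)\ge2cN-2\rho$ whenever the two peaks differ, which is enough.

Let $K=3$. If some $H_i$ is empty, then $\tau=0$. Otherwise Lemma 3, applied to the pairs in $H_1\times H_3$, shows that $\tau\le N$. We claim that all $\mu,\nu\in\mathcal U\cap B$ with different peaks satisfy
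$$L_\tau(\mu)+L_\tau(\nu)+\frac{N-\tau}2\,|\mu-\nu|_\infty^2\ge2N-4\rho-2R^2. \tag{8}$$

Between some two adjacent arms, $\mu$ and $\nu$ have slopes of opposite signs, so $|\mu-\nu|_\infty\ge2$. This proves (8) if $\tau=0$. Together with Lemma 3, it also proves (8) for balanced pairs and for pairs in $H_1\times H_3$.

It remains to treat a skew pair in $H_2\times H_i$ when $\tau\ge1$. The stopping condition failed at time $\tau-1$, so some $\xi\in H_{4-i}$ has $L_\tau(\xi)\le N+R^2$. Lemma 3 for $(\mu,\nu,\xi,\xi)$ gives
$$L_\tau(\mu)+L_\tau(\nu)\ge4\tau-4\rho-2N-2R^2 .$$
By (1), the last term on the left of (8) is at least $4(N-\tau)$. This proves (8).

One arm already has $\ell_\tau(i)\ge N-\rho$, so we are done if $H'$ or $H''$ is empty. Otherwise, for a probability vector $w$ on the arms, consider
$$L_\tau(\mu)+L_\tau(\nu)+\frac{N-\tau}2\sum_kw_k(\mu_k-\nu_k)^2 .$$
This function is continuous, linear in $w$, and convex in $(\mu,\nu)\in H'\times H''$. Both domains are compact and convex, so the minimax theorem [16] allows us to exchange the maximum over $w$ and the minimum over $(\mu,\nu)$. By (8), a single $w$ makes the function at least $2N-4\rho-2R^2$ on all of $H'\times H''$. Rounding each $(N-\tau)w_k$ upward shows that the maximum of (2) is at least this large.

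Finally, $(x-\mu_k)^2+(x-\nu_k)^2\ge(\mu_k-\nu_k)^2/2$ for every $x$. So the final losses satisfy $L(\mu)+L(\nu)\ge2N-4\rho-2R^2$ on $H'\times H''$. At most one of the two remaining arms can then have $\ell(i)<N-2\rho-R^2$. ∎

*Completion of the proof.* Let $\mu$ be the true mean vector. The sub-Gaussian tail bound gives $P(\mu\notin B)\le2Ke^{-S}$. Condition on a pilot phase with $\mu\in B$. Clipping then only brings each round's average closer to its mean.

If $Y$ is centered and sub-Gaussian with variance factor $v$, and $g$ is an independent standard normal variable, then
$$\mathbb E\,e^{sY^2/(2v)}=\mathbb E\,e^{\sqrt{s/v}\,gY}\le\mathbb E\,e^{sg^2/2}=(1-s)^{-1/2}\qquad(0\le s<1).$$
Apply this conditionally in each of the at most $N+3$ rounds, with $v=\sigma^2/n_0$ and $s=1-\varepsilon$. Lemma 4 and Markov's inequality give
$$P(\hat k\ne k^*)\le2Ke^{-S}+\varepsilon^{-(N+3)/2}\exp\Big(-\frac{(1-\varepsilon)\,n_0\,(cN-2\rho-R^2)}{2\sigma^2}\Big).$$
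The theorem follows, since $N=o(T)$, $\rho=o(N)$ and $n_0N=(1-K\varepsilon-o(1))T$. ∎

### D. Proof of Theorem 3

Again take $D=2$. Given deterministic vectors $z^1,\dots,z^T\in\mathbb R^K$, let $Q$ be the law of the interaction in which pulling arm $k$ in slot $t$ returns a sample of $\mathcal N(z^t_k,\sigma^2)$. Let $k_t$ and $X_t$ be the arm and the reward in slot $t$, and put
$$C(\mu)=\sum_{t\le T}(z^t_{k_t}-\mu_{k_t})^2 .$$

**Lemma 5.** Let $0<c\le1$ and $\mu\in\mathcal U$. If $Q\big(\hat k\ne k^*(\mu),\ C(\mu)\le cT\big)\ge1/4$, then the Gaussian instance with means $\mu$ has
$$P_\mu(\hat k\ne k^*)\ge\tfrac18e^{-cS-4\sqrt S}.$$

*Proof.* We have
$$\log\frac{dQ}{dP_\mu}=\frac{C(\mu)}{2\sigma^2}+\frac1{\sigma^2}\sum_{t\le T}(z^t_{k_t}-\mu_{k_t})(X_t-z^t_{k_t}).$$
Let $M$ be the second term, restricted to those $t$ for which the $t$-th partial sum of $C(\mu)$ is at most $cT$. This condition is determined before $X_t$ is drawn. So under $Q$, $M$ is a sum of martingale differences with variance at most $cT/\sigma^2\le2S$. By Chebyshev's inequality, $Q(M>4\sqrt S)\le1/8$.

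On an event of $Q$-probability at least $1/8$, we thus have both $\hat k\ne k^*(\mu)$ and $\log(dQ/dP_\mu)\le cS+4\sqrt S$. Changing measure on this event proves the lemma. ∎

We use the lemma as follows. Suppose that two vectors with different peaks both satisfy $C\le cT$ on an event of $Q$-probability at least $1/2$. Every output is wrong for at least one of them, so Lemma 5 applies to one of the two.

Define the first four coordinates of the following vectors by
$$\begin{aligned}\mu^1&=(1,-1,-3,-5),&\mu^3&=(-1,1,5,3),\\ \mu^2&=(-1,1,-3,-5),&\mu^4&=(-1,1,3,5),\end{aligned}\qquad z(s)=(-s,s,-3,-5).$$
For $k\ge5$, coordinate $k$ of each vector is $3-2k$. If $K<4$, truncate the vectors. For $i\le\min(K,4)$, the vector $\mu^i$ lies in $\mathcal U$ and has peak $i$.

*(a)* Take $z^t=z(0)$ for all $t$. Then $C(\mu^1)\le T$ and $C(\mu^2)\le T$ always, and Lemma 5 applies with $c=1$.

*(b)* Let $\delta=1/200$ and $u=4.8\times10^{-5}$. We use two laws, $Q_A$ and $Q_B$. Both have $z^t=z(\delta)$ in the first $T/2$ slots. In the remaining slots, $Q_A$ has $z^t=z(-\delta)$, and $Q_B$ has $z^t=(\mu^3+\mu^4)/2$.

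Let $E$ be the event that at least $uT$ of the first $T/2$ pulls go to arms other than $1$ and $2$. It has the same probability under both laws.

Suppose that this probability is at least $1/2$, and use $Q_A$. For $i=1,2$, a pull of arm $1$ or $2$ adds $(1+\delta)^2$ to $C(\mu^i)$ in one half of the horizon, and $(1-\delta)^2$ in the other half. Pulls of other arms add nothing. So on $E$,
$$\frac{C(\mu^i)}T\le1+\delta^2-u(1-\delta)^2<c_0,\qquad i=1,2 .$$

Otherwise the complement of $E$ has probability at least $1/2$, and we use $Q_B$. Let $i\in\{3,4\}$. In the first half, a pull of arm $1$ or $2$ adds $(1-\delta)^2$ to $C(\mu^i)$, and any other pull adds at most $100$. In the second half, every pull adds at most $1$. So outside $E$,
$$\frac{C(\mu^i)}T\le\frac{(1-\delta)^2}2+100u+\frac12=0.9998125<c_0,\qquad i=3,4 .$$

In either case Lemma 5 applies with $c=c_0$.

*(c)* Let $K=3$, and define $Q_A$ and $E$ as above. If $Q_A(E)\ge1/2$, the first case of (b) applies unchanged to the final answer. Otherwise consider only the first $T/2$ slots. Outside $E$, these slots contribute at most
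$$\big((1-\delta)^2+200u\big)\frac T2=0.999625\,\frac T2<c_0\,\frac T2$$
to each of $C(\mu^2)$ and $C(\mu^3)$. Lemma 5 with horizon $T/2$ then applies to the earlier answer. ∎
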